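# SPURIOUS LIMITS OF A MEHROTRA TYPE PREDICTOR-CORRECTOR ALGORITHM WITH A CENTERING PREDICTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which optimal solution of a linear program is found by the Mehrotra type algorithm of Asadi and Mansouri, with one ill-posed damping condition replaced by the consequence used in their analysis. The answer involves the hyperplane arrangement that cuts out the optimal set. If the normalized complementarity products converge, then the limit is either the analytic center of the optimal set or one of two explicit points on a segment joining it to the analytic center of another bounded chamber. Limits of the second kind occur for some problem exactly when the neighborhood parameter satisfies $\gamma\le 1/(1+2\sqrt2)$. Below this value there can be exponentially many of them, and on a problem with four variables one of them attracts an open set of starting points. Above it, a step length cap depending only on $\gamma$ forces convergence to the analytic center.

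*2020 Mathematics Subject Classification.* 90C05, 90C51, 52C35.

*Key words and phrases.* Interior-point algorithm, predictor-corrector, analytic center, hyperplane arrangement, convergence of iterates.

## 1. Introduction

Since Karmarkar [10], interior-point methods for linear programming (LP) have been judged mainly by how fast they reduce the duality gap. When the optimal solution is not unique, one may also ask which solution they find. The central path ends at the analytic center of the optimal set [12], and one expects the same of an algorithm that never stops centering.

Several results on the primal-dual Newton direction support this expectation. Zhang and Tapia [17] gave conditions under which a convergent sequence of iterates has the analytic center as its limit. Gonzaga and Tapia [7] proved that the Mizuno–Todd–Ye algorithm converges to this center, and Bonnans and Gonzaga [3] treated a broad class of Newton methods. Tapia, Zhang and Ye [14] proved convergence of the iterates in the regime where centering is phased out. Known pathologies include the chaotic behavior of primal-dual affine scaling [4] and the failure of an undamped corrector method to reach optimality [5].

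Mehrotra's method [11] adds a second order term to the Newton system. Salahi, Peng and Terlaky [13] improved the complexity of a safeguarded version by damping this term. Following Almeida and Teixeira [1], Asadi and Mansouri [2] studied a variant in which the term comes from a pure centering predictor. It works in the negative infinity neighborhood with parameter $\gamma$, uses the constant centering parameter $\gamma/(1-\gamma)$, and has an $O(n\log\frac1\varepsilon)$ iteration bound.

We show that this algorithm is also influenced by analytic centers lying outside the feasible region. The coordinate hyperplanes divide the affine hull of the optimal set into chambers, and each bounded chamber has an analytic center. We repair one condition of [2] (Remark 1), and we say that a run *settles* if its normalized complementarity products converge. For $0<\gamma<\frac12$ and strictly feasible problems, we prove the following.

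- A settling run converges to the analytic center of the optimal set, or to one of two explicit points on the segment from this center to the center of another bounded chamber (Theorem 3.5). We call the latter points *spurious*.
- On every problem, each other bounded chamber yields a spurious limit once $\gamma$ is below an explicit value (Theorem 3.6). If a single hyperplane separates the chamber from the optimal set and the steps are capped at a small enough length, one such limit attracts an open set of starting points (Theorem 3.7).
- Some problem has a settling run with a spurious limit if and only if
$$\gamma\le\gamma^*:=\frac1{1+2\sqrt2}=0.2612\ldots$$
(Corollary 4.1). For each $\gamma<\gamma^*$, there is a problem on which such a limit is attracting for every step length cap, including the original cap $1$ (Theorem 4.2).
- For $\gamma>\gamma^*$, a cap depending only on $\gamma$ makes every run converge to the analytic center (Theorem 3.9).

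We know of no earlier connection between the limits of an interior-point algorithm and the infeasible chambers. The chamber centers themselves are familiar from Varchenko [15] and from the central curve of De Loera, Sturmfels and Vinzant [6]. Our spurious limits are analogous to the extraneous fixed points of higher order root-finding methods [8, 16]. We also use the idea that Newton's method for quadratic equations preserves the line through two roots; see Hubbard and Papadopol [9].

Products, quotients, roots and inequalities of vectors are componentwise. We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the 1-norm. A superscript $+$ marks the next iterate.

Section 2 states the algorithm and introduces coordinates that remain valid when the gap vanishes. Section 3 contains the general theorems, Section 4 gives examples, and Section 5 records what remains open.

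## 2. The algorithm and its preliminaries

We study the pair

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Tu: A^Tu+v=c,\ v\ge0\},$$

where $A$ has $n$ columns and full row rank. Since $v$ determines $u$, we omit $u$. We assume that the set $\mathcal F^0$ of feasible pairs $(x,v)>0$ is nonempty. Fix $\gamma\in(0,\frac12)$ and put

$$\sigma:=\frac{\gamma}{1-\gamma},\qquad \mu:=\frac{x^Tv}{n},\qquad w:=\frac{xv}{\mu},\qquad \mathcal N_\infty^-(\gamma):=\{(x,v)\in\mathcal F^0: w\ge\gamma e\}.$$

Both search directions solve a system

$$A\Delta x=0,\qquad A^T\Delta u+\Delta v=0,\qquad v\Delta x+x\Delta v=\mu r. \tag{1}$$

The predictor $(\Delta x^a,\Delta v^a)$ has $r=e-w$. Let $h:=\Delta x^a\Delta v^a/\mu$, and let $\theta$ be the largest number in $[0,1]$ with

$$\theta h\le \frac w2,\qquad \theta^2h\ge -w. \tag{2}$$

This is a positive continuous function of $(w,h)$. The corrector $(\Delta x,\Delta v)$ has $r=\sigma e-w-\theta h$. A step of length $\alpha$ along it multiplies $\mu$ by $\rho:=1-\alpha(1-\sigma)$.

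**Algorithm 1.**

**Require:** $(x^0,v^0)\in\mathcal N_\infty^-(\gamma)$ and a cap $\bar\alpha\in(0,1]$.

**for** $k=0,1,2,\dots$ **do**

(a) Compute the predictor at $(x^k,v^k)$, and find $\theta$ from (2).

(b) Compute the corrector $(\Delta x,\Delta v)$.

(c) Find the largest $\alpha_k\in[0,\bar\alpha]$ with $(x^k,v^k)+\alpha_k(\Delta x,\Delta v)\in\mathcal N_\infty^-(\gamma)$.

(d) Take this point as $(x^{k+1},v^{k+1})$.

**end for**

A *run* is the infinite sequence so generated. It *settles* if $w^k$ converges. An optimal solution is *attracting* if it is the limit of all runs that start in some nonempty subset of $\mathcal N_\infty^-(\gamma)$ open in $\mathcal F^0$.

**Remark 1.** In [2] the cap is $1$ and $\theta$ is called $\alpha_a$. The second damping condition there, in the form used to prove [2, Lemma 3.4], is $(x+\theta\Delta x^a)(v+\theta\Delta v^a)\ge\mu e$. The left side has mean $\mu$, so the condition cannot hold unless the predictor line meets the central path. The analysis of [2] needs only its consequence $\theta^2h\ge-w$, which we have adopted. This inequality is strict near all the spurious limits below.

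**Chambers.** By the Goldman–Tucker theorem [12], there is a partition $(B,N)$ of the indices with the following property. Put $(y_i,q_i):=(x_i,v_i)$ for $i\in B$ and $(y_i,q_i):=(v_i,x_i)$ for $i\in N$. Then a feasible pair is optimal if and only if $q=0$, and some optimal pair has $y>0$. We identify an optimal pair with its vector $y$. Since $\mathcal F^0\neq\emptyset$, these vectors form a polytope $\Omega$. Let $S$ be the linear space parallel to its affine hull.

A *chamber* is a connected component of $\{y\in\operatorname{aff}\Omega: y_1\cdots y_n\ne0\}$. On a chamber, $\sum_i\log|y_i|$ is strictly concave, tends to $-\infty$ at the boundary, and increases along every ray contained in the chamber. It therefore has one critical point $y^C$ in each bounded chamber $C$, and no other critical points. These points are characterized by $y^{-1}\in S^\perp$.

The positive chamber gives the analytic center $y^*$ of $\Omega$. We call every other bounded chamber *exterior*, and we call it *adjacent* if exactly one coordinate is negative on it. For an exterior chamber define

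$$M_C:=\max_i\Big(2-\frac{y^C_i}{y^*_i}-\frac{y^*_i}{y^C_i}\Big).$$

The $i$-th term is at least $4$ if $y_i^C<0$, and at most $0$ otherwise. Thus $M_C\ge4$.

The algorithm is invariant under positive scaling of the variables. In all proofs we therefore assume $y^*=e$, so that $e\in S^\perp$.

**States.** In the coordinates $(y,q)$, the space $\ker A\times\operatorname{range}A^T$ becomes an $n$-dimensional space $V$ on which $\Delta y^T\Delta q=0$. Moreover $S=\{p:(p,0)\in V\}$. By polarization, the projection of $V$ to the second factor lies in $S^\perp$, and by counting dimensions it equals $S^\perp$. Hence there is a linear map $K$ with

$$V=\{(p+Kq,q):p\in S,\ q\in S^\perp\},\qquad q^TKq=0\quad(q\in S^\perp).$$

A *state* is a triple $(y,z,\mu)$ satisfying

$$y,z>0,\qquad \mu\ge0,\qquad z\in S^\perp,\qquad e^Tz=n,\qquad y-e-\mu Kz\in S.$$

Every state has $y^Tz=e^Tz=n$. Through $q=\mu z$, the states with $\mu>0$ correspond exactly to the points of $\mathcal F^0$, and $w=yz$. With $\Delta q=\mu\Delta z$, system (1) reads

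$$z\Delta y+y\Delta z=r,\qquad \Delta z\in S^\perp,\qquad \Delta y-\mu K\Delta z\in S. \tag{3}$$

The last two conditions imply $\Delta y^T\Delta z=0$. Hence this square system is nonsingular, even at $\mu=0$, and its solution depends smoothly on the state and on $r$. We have $h=\Delta y^a\Delta z^a$, and the next state is $(y+\alpha\Delta y,\ (z+\alpha\Delta z)/\rho,\ \rho\mu)$.

We call a state with $\mu=0$ a *limit state* and write it as $(y,z)$. There $(0,z)$ solves (3) for $r=w$, so the step takes the form

$$y^+=y+\alpha\dot y,\qquad z^+=z+\frac\alpha\rho\dot z, \tag{4}$$

where $\dot y\in S$ and $\dot z\in S^\perp$ are determined by

$$z\dot y+y\dot z=g:=\sigma(e-w)-\theta h. \tag{5}$$

A limit state is *stationary* if $g=0$.

## 3. Analysis of the algorithm

The first two lemmas follow the estimates of [2]. Put $D:=\sum_i(1-w_i)^2/w_i=\sum_i w_i^{-1}-n$.

**Lemma 3.1.** *At every state, the solution of (3) satisfies $\|\Delta y\Delta z\|_1\le\frac12\|r/\sqrt w\|^2$. Moreover,*

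$$e^Th=0,\qquad \|h\|_1\le \frac D2,\qquad \Big\|\frac{\theta h}{\sqrt w}\Big\|^2\le \frac D2,\qquad \theta h\le\frac{|e-w|}{\sqrt8}.$$

*Proof.* The numbers $z_i\Delta y_i$ and $y_i\Delta z_i$ have sum $r_i$, so $\Delta y_i\Delta z_i\le r_i^2/(4w_i)$. The entries of $\Delta y\Delta z$ sum to zero, which gives the first three claims. The fourth follows from $\theta^2|h|\le w$. Finally, if $h_i>0$, then

$$(\theta h_i)^2\le\frac{w_i}{2}\cdot\frac{(1-w_i)^2}{4w_i}=\frac{(1-w_i)^2}8. \qquad\square$$

**Lemma 3.2.** *In every run, $\alpha_k\ge\min\{\bar\alpha,\gamma^2/n\}$, $\mu_k\to0$, and the iterates stay in a compact set of states.*

*Proof.* Since $\sigma\le2\gamma$, we have $\|(\sigma e-w)/\sqrt w\|^2\le n(\sigma^2/\gamma-2\sigma+1)\le n$. For the corrector, therefore, $\|r/\sqrt w\|^2\le2n+D\le2n/\gamma$. The entries of $\Delta y\Delta z$ sum to zero, so Lemma 3.1 shows that each is at least $-n/(2\gamma)$. For $0\le\alpha\le\gamma^2/n$ we obtain

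$$\rho w_i^+\ge\Big(1-\frac{3\alpha}2\Big)\gamma+\alpha\sigma-\frac{\alpha^2n}{2\gamma}=\rho\gamma+\frac{\alpha\gamma}2-\frac{\alpha^2n}{2\gamma}\ge\rho\gamma .$$

The variables stay positive by continuity in $\alpha$. This proves the step bound, and $\mu_k\to0$ follows. The sums $e^Tz=n$ and $e^Ty=n+\mu e^TKz$ are bounded. Since $yz\ge\gamma e$, both vectors are also bounded away from zero. $\square$

**Lemma 3.3.** *A limit state is determined by its vector $w$. The states of a settling run converge to a stationary state.*

*Proof.* If two limit states satisfy $yz=y'z'$, then $(y_i-y_i')(z_i-z_i')\le0$, with equality only when $y_i=y_i'$. These products sum to zero, so the states coincide.

By Lemma 3.2, the states of a settling run therefore converge. Pass to the limit in the step along a subsequence on which $\alpha_k\to\alpha>0$. Then (4) gives $\dot y=\dot z=0$, and so $g=0$. $\square$

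For an exterior chamber $C$ put $\xi:=y^C-e\in S$ and $\eta:=(y^C)^{-1}-e\in S^\perp$. Then

$$\xi\eta=-(\xi+\eta),\qquad e^T\xi=e^T\eta=0,\qquad M_C=\max_i\xi_i\eta_i .$$

The next lemma shows that each exterior chamber defines an invariant plane.

**Lemma 3.4.** *Let $(y,z)=(e+s\xi,e+t\eta)>0$ and $d:=1-s-t>0$. At this limit state,*

$$h=\frac{s(1-s)\,t(1-t)}{d^2}\,\xi\eta .$$

*If the scalar $H$ is defined by $\theta h=H\xi\eta$, then*

$$\dot y=\frac{H-\sigma s(1-s)}{d}\,\xi,\qquad \dot z=\frac{H-\sigma t(1-t)}{d}\,\eta. \tag{6}$$

*Proof.* For scalars $s',t'$ we have

$$z(s'\xi)+y(t'\eta)=s'\xi+t'\eta+(s't+t's)\xi\eta .$$

The choice $s'=t'=1/d$ gives $-\xi\eta$. The choice

$$s'=-s-\frac{st}d=-\frac{s(1-s)}d,\qquad t'=-t-\frac{st}d=-\frac{t(1-t)}d$$

gives $-s\xi-t\eta-st\,\xi\eta=e-w$, so it is the predictor. This gives $h$, and (6) follows by linearity. $\square$

Define

$$M(\gamma):=\frac{1+4\sigma}{\sigma(1+2\sigma)},\qquad \lambda_{\rm in}:=\frac{\sigma}{1+4\sigma},\qquad \lambda_{\rm out}:=\frac1{(1+2\sigma)M_C}.$$

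The inequality $M_C\le M(\gamma)$ is equivalent to $\lambda_{\rm in}\le\lambda_{\rm out}$. When it holds, the *inner* and *outer points* of $C$ are

$$(1-s)y^*+sy^C,\qquad 0<s<\tfrac12,$$

with $s(1-s)=\lambda_{\rm in}$ and $s(1-s)=\lambda_{\rm out}$, respectively.

**Theorem 3.5.** *The $y$-parts of the stationary states are exactly $y^*$ and the inner and outer points of the exterior chambers with $M_C\le M(\gamma)$. Every settling run converges to one of these points. In particular, if $\gamma>\gamma^*$, every settling run converges to $y^*$.*

*Proof.* The state $(e,e)$ is stationary. Let $(y,z)$ be another stationary state. Then $w\ne e$ by Lemma 3.3, and $h=(\sigma/\theta)(e-w)$. Along the predictor line,

$$(y+\tau\Delta y^a)(z+\tau\Delta z^a)=e+\Big(1-\tau-\frac\sigma\theta\tau^2\Big)(w-e).$$

The quadratic has roots $\tau_1<0<\tau_2$, with $|\tau_1|>\tau_2$. For $0\le\tau\le\tau_2$ the product is a convex combination of $w$ and $e$, so both factors stay positive. By Lemma 3.3, the point at $\tau_2$ is $(e,e)$.

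The point at $\tau_1$ has the form $(\tilde y,\tilde y^{-1})$, with $\tilde y\in e+S$, $\tilde y^{-1}\in S^\perp$ and $\tilde y\ne e$. Thus $\tilde y=y^C$ for an exterior chamber $C$, and

$$(y,z)=(e+s\xi,\ e+s\eta),\qquad s=\frac{\tau_2}{\tau_2-\tau_1}\in\big(0,\tfrac12\big).$$

For any state of this form, put $\lambda:=s(1-s)$. By Lemma 3.4,

$$w=e-\lambda\,\xi\eta,\qquad h=\frac{\lambda^2}{1-4\lambda}\,\xi\eta .$$

So the state is stationary exactly when rule (2) returns the value

$$\theta=\frac{\sigma(1-4\lambda)}\lambda. \tag{7}$$

This value is at most $1$ if and only if $\lambda\ge\lambda_{\rm in}$. It gives $\theta h=\sigma(e-w)$, so the second inequality of (2) is then strict. The first inequality becomes $w\ge\frac{2\sigma}{1+2\sigma}e$, that is, $\lambda\le\lambda_{\rm out}$. An admissible value (7) is the largest one exactly when it equals $1$ or makes the first inequality tight. Hence stationarity means that $\lambda_{\rm in}\le\lambda_{\rm out}$ and that $\lambda$ is one of these two numbers.

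For the converse, it remains to check positivity. Whenever $0\le\lambda\le\lambda_{\rm out}$,

$$w\ge\frac{2\sigma}{1+2\sigma}e=\frac{2\gamma}{1+\gamma}e>\gamma e. \tag{8}$$

So $y$ and $z$ stay positive as $s$ increases from $0$ to the required value.

The second assertion now follows from Lemma 3.3. For the third, note that $M_C\ge4$, whereas $M(\gamma)\ge4$ is equivalent to $8\sigma^2\le1$, that is, to $\gamma\le\gamma^*$. $\square$

We next show that these points are limits of actual runs, on an arbitrary problem.

**Theorem 3.6.** *Let $C$ be an exterior chamber with $M_C<M(\gamma)$, and let $\bar\alpha\in(0,1]$. Some settling run converges to the inner point of $C$. If the maximum defining $M_C$ is attained at a single index $j$, some settling run converges to the outer point.*

*Proof.* Near the inner stationary state, $\theta=1$. Near the outer one, $\theta=w_j/(2h_j)$. By (8), the step $\bar\alpha$ is accepted near both. So the iteration is locally a smooth map.

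Let $\zeta$ be the deviation of $(y-\mu Kz,z)$ from its stationary value. It ranges over a fixed linear space, and the iteration has the form

$$\zeta^+=J\zeta+R(\zeta,\mu),\qquad\mu^+=\rho\mu, \tag{9}$$

with $R(0,0)=0$, $\partial_\zeta R(0,0)=0$ and $\rho=1-\bar\alpha(1-\sigma)<1$.

We use the Lyapunov–Perron construction. Choose $\kappa\in(\rho,1)$ different from the moduli of the eigenvalues of $J$. Let $\Pi_1$ and $\Pi_2$ be the spectral projections for the moduli below and above $\kappa$. Consider the equations

$$\zeta^k=\sum_{0\le l<k}J^{k-1-l}\Pi_1R_l-\sum_{l\ge k}J^{k-1-l}\Pi_2R_l,\qquad R_l:=R(\zeta^l,\rho^l\mu_0),$$

where negative powers are taken on the range of $\Pi_2$.

In the norm $\sup_k\kappa^{-k}\|\zeta^k\|$, the right side is a bounded linear function of the sequence $(R_l)$. As a function of $(\zeta^l)$, it therefore has Lipschitz constant at most $\frac12$ on a small ball when $\mu_0$ is small, and its value at zero is $O(\mu_0)$. Thus it has a fixed point for small $\mu_0>0$. This sequence satisfies (9) and tends to zero, so it is the required run. $\square$

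Since $M(\gamma)\to\infty$ as $\gamma\to0$, every problem has at least as many limits as bounded chambers other than the positive one, once $\gamma$ is small.

If $J$ has spectral radius below $1$, then so does the Jacobian of the whole map (9), which is block triangular. In that case all nearby states converge to the stationary one, and the limit is attracting.

**Theorem 3.7.** *Let $C$ be an adjacent exterior chamber with $M_C<M(\gamma)$. Its outer point is attracting for all sufficiently small $\bar\alpha$, where the bound on $\bar\alpha$ may depend on $\gamma$ and on the problem.*

*Proof.* The maximum $M_C$ is attained only at the negative coordinate $j$, so (9) applies. Drop the normalization $e^Tz=n$, which the step preserves, and regard $(\dot y,\dot z)$ as a vector field $\Phi$ on $(e+S)\times S^\perp$ near the stationary state. By (4), the step has Jacobian $I+\bar\alpha\Phi'+O(\bar\alpha^2)$. It suffices to show that all eigenvalues of $\Phi'$ have negative real part.

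Identify a perturbation $(p_1,p_2)\in S\times S^\perp$ with $p=p_1+p_2\in\mathbb R^n$. Define

$$Wp:=(y^C)^{-1}p_1+y^Cp_2,\qquad T:=W-I,\qquad L:=I+sT .$$

Then $Tp=\eta p_1+\xi p_2$. Also $Lp=zp_1+yp_2$, so $L$ is invertible.

*The derivative with $\theta$ held fixed.* Put $d=1-2s$ and $\lambda=s(1-s)$. The predictor is $-(\lambda/d)(\xi,\eta)$. Differentiating $z\Delta y^a+y\Delta z^a=e-yz$ shows that its variation $p^a$ satisfies

$$Lp^a=\Big(\frac\lambda dT-L\Big)p .$$

The variations of $w$ and $h$ are $Lp$ and $-(\lambda/d)Tp^a$. Since $g=0$, the variation of $\Phi$ is $L^{-1}$ applied to that of $g$. The operators $L$ and $T$ commute, and $\theta=\sigma d^2/\lambda$ by (7). Hence the derivative with $\theta$ held fixed is

$$G=-\sigma L^{-2}\big(L^2+dTL-\lambda T^2\big)=-\sigma L^{-2}W. \tag{10}$$

*The spectrum of $W$.* Suppose $Wp=\mathrm i\omega p$ with $\omega$ real and $p$ complex. Solving for $p_2$ componentwise gives

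$$0=\operatorname{Re}\big(\overline{p_1}^{\,T}p_2\big)=-\sum_i\frac{1+\omega^2}{(y_i^C)^2+\omega^2}\,|p_{1,i}|^2,$$

so $p=0$. This argument holds with any real vector without zero entries in place of $y^C$.

Deform $y^C$ to its sign vector, for which $W$ is the diagonal matrix of signs. No eigenvalue crosses the imaginary axis. Hence $W$ has exactly one eigenvalue in the left half-plane, counted with multiplicity. It is $-1$, because $W(\xi+\eta)=-(\xi+\eta)$.

Every other eigenvalue $\chi$ has positive real part. By (10), it gives the eigenvalue

$$-\sigma\Big(\frac{(1-s)^2}{\chi}+2s(1-s)+s^2\chi\Big)^{-1}$$

of $G$, which has negative real part.

*The variation of $\theta$.* This adds to $G$ an operator whose range lies in the span of $L^{-1}h$, a multiple of the eigenvector $\xi+\eta$. The induced map on the quotient by this eigenvector is unchanged, so only its own eigenvalue can change. On the line $s=t$, formula (6) gives the scalar field

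$$\frac{H-\sigma\lambda}{1-2s},\qquad H=\frac{w_j}{2M_C}=\frac1{2M_C}-\frac\lambda2 .$$

Its derivative at the outer point is $-(\frac12+\sigma)<0$. $\square$

We now turn to $\gamma>\gamma^*$ and drop the assumption that the run settles. Put

$$\delta:=\sigma-\frac1{\sqrt8}>0,\qquad \hat\alpha:=\frac{\gamma\delta}{600}.$$

We use the asymmetric potential $F(w):=\sum_if(w_i)$, where

$$f(a):=\begin{cases}a-1-\log a,&0<a\le1,\\ \delta\,(a-1-\log a),&a\ge1.\end{cases}$$

**Lemma 3.8.** *Let $\gamma>\gamma^*$. If a step (4) between limit states has $\alpha\le\hat\alpha$ and $w,w^+\ge\gamma e$, then $F(w^+)\le F(w)-\alpha\delta D/20$.*

*Proof.* Split $D=D_1+D_2$ according to whether $w_i<1$ or $w_i\ge1$. By Lemma 3.1, $g_i\ge\delta(1-w_i)$ when $w_i<1$. The same lemma shows that the negative entries of $h$ have total size at most $D/4$. Since $\sigma-\frac14>\frac1{10}$,

$$\sum_if'(w_i)g_i\le-\delta D_1-\delta\sigma D_2+\frac{\delta D}4\le-\frac{\delta D}{10}. \tag{11}$$

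Let $P:=\dot y/y$, $Q:=\dot z/z$ and $\alpha':=\alpha/\rho$. Orthogonality and Lemma 3.1 give

$$\sum_iw_i(P_i^2+Q_i^2)=\Big\|\frac g{\sqrt w}\Big\|^2\le\Big(\sigma+\frac1{\sqrt2}\Big)^2D\le3D .$$

We have $0\le\alpha'-\alpha\le\alpha'^2$ and

$$w^+-w-\alpha g=(\alpha'-\alpha)wQ+\alpha\alpha' wPQ .$$

For the first term use $w_i|f'(w_i)|\le|1-w_i|$ and the Cauchy–Schwarz inequality. For the second use $|f'(w_i)|\le1/\gamma$. This yields

$$\sum_if'(w_i)(w_i^+-w_i-\alpha g_i)\le\alpha'^2\Big(\sqrt3+\frac3{2\gamma}\Big)D. \tag{12}$$

Since $f''(a)\le a^{-2}$, the first order Taylor remainder of $f$ in coordinate $i$ is at most $\pi_i-1-\log \pi_i$, where

$$\pi_i:=w_i^+/w_i=(1+\alpha P_i)(1+\alpha'Q_i).$$

Let $a_i:=(\alpha^2P_i^2+\alpha'^2Q_i^2)^{1/2}$. If $a_i\le\frac12$, the inequality $\tau-\log(1+\tau)\le\tau^2$ for $|\tau|\le\frac12$ bounds the remainder by $\frac32a_i^2$. If $a_i>\frac12$, then

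$$\pi_i-1\le\sqrt2a_i+\frac{a_i^2}2\le4a_i^2,\qquad -\log \pi_i\le \frac{w_i}\gamma\le\frac{4a_i^2w_i}\gamma .$$

In both cases the remainder is at most $8a_i^2w_i/\gamma$. The remainders therefore sum to at most $24\alpha'^2D/\gamma$. Combining this with (11) and (12), and using $\rho\ge0.999$, we obtain

$$F(w^+)-F(w)\le-\frac{\alpha\delta D}{10}+\frac{30\alpha^2D}{\gamma}\le-\frac{\alpha\delta D}{20}. \qquad\square$$

**Theorem 3.9.** *Let $\gamma^*<\gamma<\frac12$ and $\bar\alpha\le\hat\alpha$. On every problem, every run converges to the analytic center, $w^k\to e$, and $\alpha_k=\bar\alpha$ for all large $k$.*

*Proof.* Let $\bar F:=\limsup_k F(w^k)$. By Lemma 3.2, there is a subsequence along which $F(w^{k+1})\to\bar F$, the $k$-th states converge, and $\alpha_k\to\alpha>0$. The limit is a step of the kind in Lemma 3.8, with $F(w)\le\bar F=F(w^+)$. That lemma forces $D=0$. Hence $w=e$ and $\bar F\le F(e)=0$.

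It follows that $w^k\to e$, and the states converge to $(e,e)$ by Lemma 3.3. Near that state the step $\bar\alpha$ is accepted. $\square$

For fixed $\gamma$, Lemma 3.2 shows that the cap $\bar\alpha=\hat\alpha$ preserves the $O(n\log\frac1\varepsilon)$ iteration bound.

## 4. Examples

Each example minimizes $x_n\ge0$, while $(x_1,\dots,x_{n-1})$ ranges over a standard form polytope containing a positive point. Then $y=(x_1,\dots,x_{n-1},1)$, the central path is a ray, and we may take $K=0$. Thus (4) holds for every $\mu$. By (8), each stationary state gives a run with constant $(y,z)$.

First take a regular pentagon, with slacks $x_i=1-a_i^Tp$ for $i=1,\dots,5$. Here $p\in\mathbb R^2$, $a_i=(\cos\phi_i,\sin\phi_i)$ and $\phi_i=2\pi i/5$. Its exterior chambers are the five tips of the pentagram. We have

$$(1-2\cos\phi_i)(1-2\cos2\phi_i)=1,\qquad \sum_i(1-2\cos2\phi_i)\,a_i=0 .$$

So $p=2a_5$ is the center of a tip, and by symmetry the five centers are $p=2a_j$. The negative slack equals $-1$ there, whence $M_C=4$. The inner and outer points lie in the directions $a_j$, at distances

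$$1-\sqrt{\frac{1-\gamma}{1+3\gamma}}\qquad\text{and}\qquad 1-\sqrt{\frac{2\gamma}{1+\gamma}}$$

from the center. Table 1 evaluates these formulas.

**Table 1.** Distances of the spurious limits from the center of a pentagon of inradius 1.

| $\gamma$ | $\gamma^*$ | 0.25 | 0.10 | 0.01 |
|---|---|---|---|---|
| inner point | 0.356 | 0.345 | 0.168 | 0.020 |
| outer point | 0.356 | 0.368 | 0.574 | 0.859 |

**Corollary 4.1.** *Fix any cap $\bar\alpha$. Some problem has a settling run with a limit other than the analytic center if and only if $\gamma\le\gamma^*$. For $\gamma<\gamma^*$, the settling runs on the pentagon have exactly eleven limits. On a product of $l$ pentagons, where $n=5l+1$, they have at least $6^l$ limits.*

*Proof.* The first two claims follow from Theorem 3.5 and the computation above. The product has $6^l$ bounded chambers, and every exterior one has $M_C=4$. Their inner points share the same $s$, so they differ from each other and from $y^*$. $\square$

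The second example shows that attraction does not require short steps, and that a run need not settle. For $\ell>0$ consider

$$\min\{x_4:\ x_1+x_2=1,\ \ x_3-x_1=\ell,\ \ x\ge0\}. \tag{13}$$

**Theorem 4.2.** (i) *For every $\gamma<\gamma^*$ there is an $\ell$ such that (13) has a spurious limit which is attracting for every $\bar\alpha\in(0,1]$.*

(ii) *For every $\gamma\le\frac14$ and $\bar\alpha=1$, there are an $\ell$ and a run on (13) in which $x_1^k$ alternates between two distinct values.*

*Proof.* The only exterior chamber is $-\ell<x_1<0$, and it is adjacent. The two centers are the roots of $3x_1^2-2(1-\ell)x_1-\ell$. After scaling, this gives

$$\xi_1=-\frac1\nu,\qquad \eta_1=-\frac1{1-\nu},\qquad \nu:=\frac12+\frac{1-\ell}{2\sqrt{1+\ell+\ell^2}} .$$

The map $\ell\mapsto\nu$ is a decreasing homeomorphism onto $(0,1)$, so we may prescribe $\nu$. Where the first inequality of (2) is tight at index $1$, formula (6) holds with

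$$H=\frac{w_1}{2M_C}=\frac12(\nu-s)(1-\nu-t).$$

Let $\beta\in(0,1)$ satisfy $\beta(1-\beta)>2\sigma^2$. For small $|\epsilon|$, define $\bar d\in(0,1)$, $\bar s$ and $\nu$ by

$$\sigma(1-\bar d^2)=2\beta(1-\beta)\bar d^2-2\sigma(2-\sigma)(3+2\sigma)\epsilon^2,\qquad \bar s=\frac{1-\bar d}2,\qquad \nu=\bar s+\beta\bar d. \tag{14}$$

For $\epsilon=0$ and $s=t=\bar s$, we have $w_1/(2M_C)=\sigma\bar s(1-\bar s)$, which says that $\bar s(1-\bar s)=\lambda_{\rm out}$. The value (7) is $2\sigma^2/(\beta(1-\beta))<1$. Hence $M_C<M(\gamma)$, and this is the outer state.

(i) Take $\epsilon=0$ and $\beta=\sqrt2\,\sigma<\frac12$, so that $\beta(1-\beta)>\beta^2=2\sigma^2$. The limit states form a three-dimensional set, in which the plane of Lemma 3.4 is $w_4=1$. Since $h_4=0$,

$$w_4^+-1=(1-\bar\alpha\sigma/\rho)(w_4-1),$$

and the factor lies in $[0,1)$. Within the plane, (4) and (6) give the Jacobian

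$$I-\begin{pmatrix}\bar\alpha&0\\0&\bar\alpha/\rho\end{pmatrix}E,\qquad E=\sigma I+\frac12\begin{pmatrix}1-\beta&\beta\\1-\beta&\beta\end{pmatrix}.$$

A positive diagonal similarity makes $E$ symmetric and positive definite. So the eigenvalues of $\operatorname{diag}(\bar\alpha,\bar\alpha/\rho)E$ are positive and nondecreasing in the two diagonal entries. They are largest for $\bar\alpha=1$ and $\rho=\sigma$. In that case their product is $\sigma+\frac12<4$, and the characteristic polynomial at $2$ equals

$$\frac32-\sigma-\frac{\beta(1-\sigma)}\sigma=\frac32-\sqrt2+(\sqrt2-1)\sigma>0 .$$

Thus both eigenvalues lie in $(0,2)$ for every cap, and $J$ in (9) has spectral radius below $1$.

(ii) Now $\sigma\le\frac13$. Take $\beta=\sigma(3-2\sigma)/(2-2\sigma)$. Then

$$\frac{2\sigma^2}{\beta(1-\beta)}=\frac{8\sigma(1-\sigma)^2}{(3-2\sigma)(2-\sigma)(1-2\sigma)}\le\frac{32}{35}<1 .$$

For small $\epsilon\ne0$, consider $(s,t)=(\bar s+\sigma\epsilon,\ \bar s+(2-\sigma)\epsilon)$. By continuity from $\epsilon=0$, index $1$ determines $\theta$ and the full step is accepted. Here $d=\bar d-2\epsilon$, and (14) gives

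$$H/\sigma=\bar s(1-\bar s)-(2-\sigma)\epsilon\bar d+(4-\sigma^2)\epsilon^2 .$$

Consequently,

$$H/\sigma-s(1-s)=-2\epsilon d,\qquad H/\sigma-t(1-t)=-2(2-\sigma)\epsilon d .$$

By (4) and (6), $s^+=s-2\sigma\epsilon$ and $t^+=t-2(2-\sigma)\epsilon$. The step thus replaces $\epsilon$ by $-\epsilon$. Since (14) is even in $\epsilon$, the next step returns to $(s,t)$. $\square$

## 5. Concluding remarks

We have classified the limits of the settling runs of Algorithm 1. Spurious limits arise when the second order term cancels the centering term exactly. The predictor line then passes through two solutions of the centering equations, and one of them is the center of an infeasible chamber. Such a cancellation is possible precisely for $\gamma\le1/(1+2\sqrt2)$. The value $\gamma=0.3344$ used in the experiments of [2] lies above this threshold.

Shorter steps do not remove the spurious stationary states, but stronger damping does. By (7) and $\lambda_{\rm out}\le1/(4+8\sigma)$, the cancellation requires $\theta\ge8\sigma^2$.

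Three questions remain open. We have not shown that a spurious limit can be reached from a starting point on the central path. We have not classified runs whose iterates converge while $w^k$ does not. Finally, we do not know whether Theorem 3.9 holds with $\bar\alpha=1$.
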